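\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\title{A short proof of asymptotic duality for\\ generalized gradient flows in Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Hirai's duality theorem for minimizing $Q(df_x)$, where $f$ is a geodesically convex function on a Hadamard manifold and $Q$ is a fiberwise convex function invariant under parallel transports. The theorem states that the $Q$-gradient flow of $f$ reaches the infimum in the limit, and that its limit directions solve a dual problem at infinity. The original proof treats three classes of manifolds and their products case by case. Ours is one argument for all Hadamard manifolds, the generality that Hirai conjectured. It needs only the Gauss lemma and the fact that the inverse of the exponential map does not increase distances. We also show that the limit direction is unique.
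\end{abstract}

\noindent MSC-classifications: 90C25, 53C20

\section{Introduction}

This paper concerns a duality, developed in \cite{Hirai,HS}, between the gradients of a convex function $f$ on a Hadamard manifold $\M$ and the slopes of $f$ at infinity. Hirai and Sakabe~\cite{HS} proved that if $\inf_x\|\nabla f(x)\|$ is positive, then it equals the maximum of $-f^\infty$ over the boundary of $\M$, where $f^\infty$ is the recession function. Both optima are reached by the gradient flow in the limit. Hirai~\cite{Hirai} replaced the norm by a fiberwise convex function $Q$ that is invariant under parallel transports, and introduced the \emph{$Q$-gradient flow} $x(t)$. His main theorem \cite[Theorem 3.14]{Hirai} says that if $\inf_x Q(df_x)>0$, then
\begin{equation}\label{eq:intro}
\lim_{t\to\infty}Q(df_{x(t)})=\inf_{x\in\M}Q(df_x)
=\sup_{\xi\in C\M^\infty}\{-f^\infty(\xi)-Q^*(-\xi)\}
=-f^\infty(u^*)-Q^*(-u^*).
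\end{equation}
Here $C\M^\infty$ is the cone over the boundary, $Q^*$ is the conjugate of $Q$, and $u^*$ is any accumulation point of a rescaling $u(t)$ of $\exp_{x(0)}^{-1}x(t)$. The theorem applies to convex optimization on entanglement polytopes. Sakabe, Do\u{g}an, and Walter~\cite{SDW} used this duality to identify Strassen's support functionals with the quantum functionals.

In \cite{Hirai}, the relation \eqref{eq:intro} is proved when $\M$ is a product of Euclidean spaces, manifolds whose holonomy is transitive on the sphere, and manifolds of positive definite matrices. The general case is posed in \cite[Conjecture 3.18]{Hirai}. The proof starts from an energy identity and estimates an integral of $Q^*$ separately for each type of factor. For positive definite matrices, this takes the derivative of the matrix exponential, the positive definiteness of $x/\sinh x$, and the Birkhoff--von Neumann theorem.

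The closest later work is by Do\u{g}an, Sakabe, and Walter~\cite{DSW}. They interpret $x(t)$ as a mirror flow, and obtain the first equality of \eqref{eq:intro}, with a convergence rate, on arbitrary Hadamard manifolds. Their analysis uses $f+b$ for a Busemann function $b$, together with the constancy of $Q(-db)$ on $\M$. The results described in \cite[Section 1.2]{DSW} concern the values $Q(df_x)$, and do not include the two equalities involving the dual problem.

The main contribution of this paper is a short proof of all of \eqref{eq:intro} on every Hadamard manifold (Theorem~\ref{thm:main}). For a tangent vector $p$ at $x(0)$, we consider the vector field pointing toward the distant point $\exp_{x(0)}\lambda p$. By the distance comparison \eqref{eq:lip}, applied once at each of these two points, this field can play the role of the constant field $p$ in Euclidean space (Lemma~\ref{lem:far}). We test the subgradient inequality of $Q$ against it, integrate along the flow, and optimize over $p$. The resulting inequality (Lemma~\ref{lem:key}) gives the global existence of the flow, the boundedness of $u(t)$, and the reverse of weak duality. No case distinction, energy identity, matrix analysis, or theory of holonomy groups or Busemann functions is needed.

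Several ingredients are borrowed. The monotonicity in Lemma~\ref{lem:mono} is from \cite{Hirai}, and the final passage to the limit is that of \cite{Hirai,HS}. The computation in Lemma~\ref{lem:key} is the usual Lyapunov estimate for mirror descent~\cite{NY}, which was brought to Hadamard manifolds in \cite{DSW}; our vector field is a finite-distance substitute for their $-\nabla b$. In Euclidean space, it is also classical to extract a dual solution by optimizing such an estimate over the comparison point~\cite{Nesterov}. What we add is Lemma~\ref{lem:far} and its use to carry out this optimization in a curved space. The bound of \cite{DSW} is in terms of $\inf(f+b)$, whereas ours is linear in $p$ apart from the term $Q(p)$, and so it produces the conjugate $Q^*$.

The paper proceeds as follows. Section~\ref{sec:pre} fixes notation and proves the geometric lemma. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:more}, which is not needed for that proof, shows that $u(t)$ converges and treats nonsmooth $Q$.

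\section{Preliminaries}\label{sec:pre}

We refer to \cite{Helgason,Sakai} for Riemannian geometry and to \cite{RW} for convex analysis. Let $T_x$ denote the tangent space at $x$. We identify the cotangent space $T_x^*$ with $T_x$ through the metric. This identification commutes with parallel transports and sends $df_x$ to $\nabla f(x)$.

\subsection{Hadamard manifold}

Let $\M$ be a Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Each $\exp_x:T_x\to\M$ is a diffeomorphism, and we write $\log_x$ for its inverse. Let $\tau_{x\to y}$ be the parallel transport along the geodesic from $x$ to $y$. We use two textbook facts. For all $x,y,z\in\M$,
\begin{gather}
\|\log_z x-\log_z y\|\le d(x,y),\label{eq:lip}\\
\nabla\bigl(\tfrac12 d(\cdot,z)^2\bigr)(y)=-\log_y z.\label{eq:gauss}
\end{gather}
The first is the law of cosines in nonpositive curvature \cite[Chapter I, Section 13]{Helgason}, and the second is the Gauss lemma.

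A function $f:\M\to\RR$ is \emph{geodesically convex} if it is convex along every geodesic. If such an $f$ is twice differentiable, then its Hessian $\nabla^2f$ is positive semidefinite, and
\begin{equation}\label{eq:tangent}
f(z)\ge f(y)+\langle\nabla f(y),\log_y z\rangle\quad(y,z\in\M).
\end{equation}
Fix a base point $x_0\in\M$. Two geodesic rays, of any speed, are \emph{asymptotic} if their distance at equal times is bounded. The asymptotic classes form the cone $C\M^\infty$. Each class contains exactly one ray from each point of $\M$, so we identify $C\M^\infty$ with $T_{x_0}$. The \emph{recession function} of $f$ (see \cite{HS,KLM}) is
\[
f^\infty(\xi):=\lim_{r\to\infty}\frac{f(\exp_{x_0}r\xi)-f(x_0)}{r}\in\RR\cup\{\infty\}\quad(\xi\in T_{x_0}).
\]
The limit exists because the quotient is nondecreasing in $r>0$.

The next lemma contains all the geometry of the proof. Given $p\in T_{x_0}$ and $\lambda>0$, define
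\begin{equation}\label{eq:field}
z:=\exp_{x_0}\lambda p,\qquad
w_\lambda(y):=\frac1\lambda\log_y z,\qquad
\sigma_{\lambda,y}:=\tau_{z\to y}\circ\tau_{x_0\to z}\quad(y\in\M).
\end{equation}
Thus $\sigma_{\lambda,y}:T_{x_0}\to T_y$ is the parallel transport along the broken geodesic through $z$.

\begin{Lem}\label{lem:far}
\begin{itemize}
\item[(1)] For every $y\in\M$, we have $\|w_\lambda(y)-\sigma_{\lambda,y}p\|\le d(x_0,y)/\lambda$.
\item[(2)] For every $C^1$ curve $c:[0,t]\to\M$ with $c(0)=x_0$, we have
\[
\int_0^t\langle w_\lambda(c(s)),\dot c(s)\rangle\,ds\le\langle p,\log_{x_0}c(t)\rangle.
\]
\end{itemize}
\end{Lem}

\begin{proof}
(1). The velocity of a geodesic is parallel. Hence $\tau_{y\to z}\log_y z=-\log_z y$ and $\tau_{x_0\to z}(\lambda p)=-\log_z x_0$. Therefore the isometry $\tau_{y\to z}$ sends $\lambda(w_\lambda(y)-\sigma_{\lambda,y}p)$ to $\log_z x_0-\log_z y$. By \eqref{eq:lip}, this vector has norm at most $d(x_0,y)$.

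(2). By \eqref{eq:gauss}, the integral equals $\bigl(\lambda^2\|p\|^2-d(c(t),z)^2\bigr)/(2\lambda)$. By \eqref{eq:lip} at the point $x_0$,
\[
d(c(t),z)^2\ge\|\lambda p-\log_{x_0}c(t)\|^2\ge\lambda^2\|p\|^2-2\lambda\langle p,\log_{x_0}c(t)\rangle.\qedhere
\]
\end{proof}

\subsection{Convex analysis}

Let $F$ be a convex function on a Euclidean space, with values in $\RR\cup\{\infty\}$ and not identically $\infty$. Its conjugate $F^*(u):=\sup_p\{\langle p,u\rangle-F(p)\}$ is lower semicontinuous and satisfies the Fenchel--Young inequality $F(p)+F^*(u)\ge\langle p,u\rangle$. If $F$ is differentiable at $p$, then equality holds exactly when $u=\nabla F(p)$. A real-valued convex function is continuous.

\section{Asymptotic duality via the $Q$-gradient flow}\label{sec:main}

Let $f:\M\to\RR$ be twice differentiable and geodesically convex. As in \cite{Hirai}, let $Q$ be a function on $T^*\M\simeq T\M$ with the following properties.
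\begin{itemize}
\item[Q1:] On each $T_x$, the function $Q$ is convex, takes values in $\RR_{\ge0}$, has bounded level sets, and has a continuously differentiable square.
\item[Q2:] Parallel transport along any piecewise $C^1$ curve preserves $Q$.
\end{itemize}
The gradient $\nabla Q$ and the conjugate $Q^*$ are taken within each tangent space. The boundedness of level sets is used only in Section~\ref{sec:more}.

A further condition Q3 in \cite{Hirai} requires that $Q^*(-\xi)$, written $Q_-^*(\xi)$ there, depend only on the asymptotic class of $\xi$. We always represent the class in $T_{x_0}$, and will not need Q3. It holds automatically; see Proposition~\ref{prop:Q3}.

We begin with the easy direction of the duality, which corresponds to \cite[Lemma 3.5]{Hirai}.

\begin{Lem}[Weak duality]\label{lem:weak}
For all $y\in\M$ and $\xi\in T_{x_0}$, we have $Q(\nabla f(y))\ge-f^\infty(\xi)-Q^*(-\xi)$.
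\end{Lem}

\begin{proof}
Take $p=\xi$ in \eqref{eq:field}. By \eqref{eq:tangent} and Lemma~\ref{lem:far}\,(1),
\begin{equation}\label{eq:slope}
\frac{f(\exp_{x_0}\lambda\xi)-f(y)}{\lambda}\ge\langle\nabla f(y),w_\lambda(y)\rangle
=\langle\sigma_{\lambda,y}^{-1}\nabla f(y),\xi\rangle+O(1/\lambda).
\end{equation}
By the Fenchel--Young inequality and Q2, the last inner product is at least $-Q(\nabla f(y))-Q^*(-\xi)$. Let $\lambda\to\infty$.
\end{proof}

For the remainder of this section, suppose that
\[
\kappa:=\inf_{x\in\M}Q(\nabla f(x))>0.
\]
Then $Q=\sqrt{Q^2}$ is continuously differentiable near $\nabla f(x)$ in $T_x$, for every $x$.

\begin{Def}[\cite{Hirai}]
A \emph{$Q$-gradient flow} of $f$ is a maximal solution $x:[0,T)\to\M$ of
\begin{equation}\label{eq:flow}
\dot x(t)=-\nabla(Q^2/2)\bigl(\nabla f(x(t))\bigr),\qquad x(0)=x_0.
\end{equation}
For $0<t<T$, we associate with it
\[
q(t):=Q(\nabla f(x(t))),\qquad R(t):=\int_0^tq(s)\,ds,\qquad u(t):=\frac{\log_{x_0}x(t)}{R(t)},
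\]
and we set $q(0):=Q(\nabla f(x_0))$.
\end{Def}

By Q2, the vector field in \eqref{eq:flow} is $x\mapsto-\tau_{x_0\to x}\nabla(Q^2/2)(\tau_{x\to x_0}\nabla f(x))$, which is continuous by Q1. Peano's theorem therefore gives a maximal solution, and if $T<\infty$, then that solution leaves every compact set \cite[Chapter II]{Hartman}. The arguments below apply to any maximal solution. Note that $\dot x=-q\,\nabla Q(\nabla f(x))$.

\begin{Lem}[{\cite[Lemma 3.9]{Hirai}}]\label{lem:mono}
The function $q$ is nonincreasing.
\end{Lem}

\begin{proof}
Identify the tangent spaces along $x(\cdot)$ by parallel transport. By Q2, $Q$ becomes a single function on a single space, and the derivative of $\nabla f(x(t))$ is $\nabla^2f(x(t))\dot x(t)$. The chain rule and \eqref{eq:flow} give $\frac{d}{dt}(q^2/2)=-\langle\dot x,\nabla^2f(x)\dot x\rangle\le0$.
\end{proof}

\begin{Lem}[Key inequality]\label{lem:key}
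For $0<t<T$, we have
\begin{equation}\label{eq:key}
\frac{f(x(t))-f(x_0)}{R(t)}+Q^*(-u(t))\le-q(t).
\end{equation}
\end{Lem}

\begin{proof}
Let $s\in[0,t]$ and $w\in T_{x(s)}$. With $g:=\nabla f(x(s))$, convexity of $Q$ gives $Q(w)\ge q(s)+\langle\nabla Q(g),w-g\rangle$. Multiplying by $q(s)$ and using $\dot x(s)=-q(s)\nabla Q(g)$, we get
\begin{equation}\label{eq:diff}
\frac{d}{ds}f(x(s))=\langle g,\dot x(s)\rangle\le\langle w,\dot x(s)\rangle+q(s)\bigl(Q(w)-q(s)\bigr).
\end{equation}
Fix $p\in T_{x_0}$, and take $w=w_\lambda(x(s))$. Let $\rho:=\max_{0\le s\le t}d(x_0,x(s))$. By Lemma~\ref{lem:far}\,(1) and Q2,
\[
Q(w)=Q(\sigma_{\lambda,x(s)}^{-1}w)\le m_\lambda:=\max\{Q(p')\mid p'\in T_{x_0},\ \|p'-p\|\le\rho/\lambda\}.
\]
Integrate \eqref{eq:diff} over $[0,t]$ and divide by $R(t)$. By Lemma~\ref{lem:far}\,(2) and $q(s)\ge q(t)$, we obtain
\[
\frac{f(x(t))-f(x_0)}{R(t)}\le\langle p,u(t)\rangle+m_\lambda-q(t).
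\]
As $\lambda\to\infty$, we have $m_\lambda\to Q(p)$. Finally, $\inf_p\{\langle p,u(t)\rangle+Q(p)\}=-Q^*(-u(t))$.
\end{proof}

We can now prove the main theorem of \cite{Hirai}, with no restriction on the manifold.

\begin{Thm}\label{thm:main}
Let $\M$ be any Hadamard manifold, let $f$ be twice differentiable and geodesically convex, and let $Q$ satisfy {\rm Q1} and {\rm Q2}. Suppose that $\inf_{x\in\M}Q(df_x)>0$. Then every $Q$-gradient flow is defined on $[0,\infty)$, the curve $u(t)$ is bounded, and
\[
\lim_{t\to\infty}Q(df_{x(t)})=\inf_{x\in\M}Q(df_x)
=\sup_{\xi\in C\M^\infty}\{-f^\infty(\xi)-Q^*(-\xi)\}
=-f^\infty(u^*)-Q^*(-u^*)
\]
for every accumulation point $u^*$ of $u(t)$ as $t\to\infty$.
\end{Thm}

\begin{proof}
By \eqref{eq:tangent} and \eqref{eq:key}, we have $\langle\nabla f(x_0),u(t)\rangle+Q^*(-u(t))\le0$. So the Fenchel--Young inequality at $\nabla f(x_0)-e$ gives $\langle e,u(t)\rangle\le Q(\nabla f(x_0)-e)$ for every $e\in T_{x_0}$. Hence
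\[
\|u(t)\|\le C:=\max_{\|e\|\le1}Q(\nabla f(x_0)-e).
\]
In particular $d(x_0,x(t))\le CR(t)\le Cq(0)t$, which forces $T=\infty$. Also $R(t)\ge\kappa t\to\infty$, and $q_\infty:=\lim_{t\to\infty}q(t)$ exists by Lemma~\ref{lem:mono}.

Fix $r>0$. Once $R(t)\ge r$, convexity of $f$ along the geodesic from $x_0$ to $x(t)$ and \eqref{eq:key} yield
\[
\frac{f(\exp_{x_0}ru(t))-f(x_0)}{r}+Q^*(-u(t))\le-q_\infty.
\]
Let $t\to\infty$ along a sequence with $u(t)\to u^*$, using the lower semicontinuity of $Q^*$. Then let $r\to\infty$. This gives the first inequality in
\[
q_\infty\le-f^\infty(u^*)-Q^*(-u^*)\le\sup_{\xi}\{-f^\infty(\xi)-Q^*(-\xi)\}\le\kappa\le q_\infty.
\]
The third is Lemma~\ref{lem:weak}, and the other two are trivial. Thus equality holds throughout.
\end{proof}

\section{Uniqueness of the limit and nonsmooth objectives}\label{sec:more}

\subsection{Change of base point}

For $\xi\in T_{x_0}$ and $y\in\M$, let $\xi_y\in T_y$ be the vector whose ray is asymptotic to that of $\xi$. In \cite[Proposition 3.4]{Hirai}, condition Q3 is derived from Berger's holonomy theorem and the structure of symmetric spaces. It also follows from Lemma~\ref{lem:far}.

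\begin{Prop}\label{prop:Q3}
Take $p=\xi$ in \eqref{eq:field}. Then $w_\lambda(y)$ and $\sigma_{\lambda,y}\xi$ both converge to $\xi_y$ as $\lambda\to\infty$. If $Q$ satisfies {\rm Q2}, then $Q^*(-\xi_y)=Q^*(-\xi)$.
\end{Prop}

\begin{proof}
By \eqref{eq:lip} at $y$, we have $\lambda\|w_\lambda(y)-\xi_y\|\le d(\exp_{x_0}\lambda\xi,\exp_y\lambda\xi_y)$, which is bounded. With Lemma~\ref{lem:far}\,(1), this proves the first claim. Parallel transports are linear isometries preserving $Q$, so they preserve $Q^*$. By lower semicontinuity,
\[
Q^*(-\xi_y)\le\liminf_{\lambda\to\infty}Q^*(-\sigma_{\lambda,y}\xi)=Q^*(-\xi).
\]
Exchanging $x_0$ and $y$ gives the reverse inequality.
\end{proof}

\subsection{Convergence of the direction}

When $Q$ is the norm, the flow has a single limit direction \cite[Theorem 3.1]{HS}. The same is true in general.

\begin{Thm}\label{thm:unique}
In Theorem~\ref{thm:main}, the supremum is attained at exactly one point, and $u(t)$ converges to it.
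\end{Thm}

\begin{proof}
A maximizer exists by Theorem~\ref{thm:main}. It suffices to show that $u(t)\to\xi$ for an arbitrary maximizer $\xi$. By \eqref{eq:slope} and Proposition~\ref{prop:Q3},
\begin{equation}\label{eq:gap}
\langle\nabla f(y),\xi_y\rangle\le f^\infty(\xi)=-\kappa-Q^*(-\xi_y)\quad(y\in\M).
\end{equation}
Let $g(t)$ and $\eta(t)$ be the images of $\nabla f(x(t))$ and $\xi_{x(t)}$ under $\tau_{x(t)\to x_0}$. They are bounded, since $Q(g(t))\le q(0)$ and $\|\eta(t)\|=\|\xi\|$. Let $(g,\eta)$ be any accumulation point of this pair as $t\to\infty$. Then $Q(g)=\kappa>0$, and \eqref{eq:gap} gives $Q(g)+Q^*(-\eta)\le\langle g,-\eta\rangle$. Thus $\eta=-\nabla Q(g)$. Since $\nabla Q$ is continuous at every such $g$, we conclude that $\eta(t)+\nabla Q(g(t))\to0$. In other words, $v(t):=\dot x(t)/q(t)$ satisfies $\|v(t)-\xi_{x(t)}\|\to0$.

Let $\lambda\to\infty$ in Lemma~\ref{lem:far}\,(2), using Proposition~\ref{prop:Q3} and dominated convergence. Together with the bound of distance by length, this gives
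\[
\langle\xi,u(t)\rangle\ge\frac1{R(t)}\int_0^t\langle\xi_{x(s)},v(s)\rangle\,q(s)\,ds,
\qquad
\|u(t)\|\le\frac1{R(t)}\int_0^t\|v(s)\|\,q(s)\,ds.
\]
Since $R(t)\to\infty$, these weighted averages tend to $\|\xi\|^2$ and $\|\xi\|$, respectively. Therefore $\limsup_{t\to\infty}\|u(t)-\xi\|^2\le\|\xi\|^2-2\|\xi\|^2+\|\xi\|^2=0$.
\end{proof}

\subsection{Nonsmooth objectives}

The reduction by Moreau envelopes in \cite[Theorem 3.19]{Hirai} now applies to every Hadamard manifold. Let $f$ be as in Section~\ref{sec:main}, and let $D\subseteq T_{x_0}$ be the closure of $\{\tau_{x\to x_0}\nabla f(x)\mid x\in\M\}$.

\begin{Thm}\label{thm:nonsmooth}
Let $Q:T\M\to\RR\cup\{\infty\}$ satisfy {\rm Q2}. Suppose that on each $T_x$ it is convex, lower semicontinuous, not identically $\infty$, and has bounded level sets. Then
\[
\min_{p\in D}Q(p)=\sup_{\xi\in C\M^\infty}\{-f^\infty(\xi)-Q^*(-\xi)\}.
\]
\end{Thm}

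\begin{proof}
The level sets are compact, so after adding a constant we may assume that $Q\ge1$. For $\epsilon>0$, define $Q_\epsilon(p):=\min_{p'}\{Q(p')+\|p-p'\|^2/(2\epsilon)\}$ on each tangent space. This function is convex and continuously differentiable, increases pointwise to $Q$ as $\epsilon\downarrow0$, and has conjugate $Q^*+\epsilon\|\cdot\|^2/2$; see \cite[Theorems 1.25, 2.26 and Example 11.26]{RW}. It inherits the lower bound $1$, bounded level sets, and Q2 from $Q$. By Theorem~\ref{thm:main} and the continuity of $Q_\epsilon$,
\[
\min_{p\in D}Q_\epsilon(p)=\sup_\xi\Bigl\{-f^\infty(\xi)-Q^*(-\xi)-\frac\epsilon2\|\xi\|^2\Bigr\}.
\]
Let $\alpha$ be the supremum of this common value over $\epsilon>0$. The right side shows that $\alpha$ is the dual value in the statement, and the left side shows that $\alpha\le\inf_DQ$. If $\alpha=\infty$, we are done. Otherwise the sets $\{p\in D\mid Q_\epsilon(p)\le\alpha\}$ are nonempty, compact, and nested. A common point $p$ satisfies $Q(p)\le\alpha$.
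\end{proof}

If $Q$ is continuous on $D$, for example if it is real-valued, then the left side equals $\inf_{x\in\M}Q(df_x)$. We do not claim this last identity without continuity. For a Kempf--Ness function, the left side is the minimum over the moment polytope, which is the quantity needed in \cite[Section 4]{Hirai}.

\end{document}
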